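# Short Proofs for Epistemic Gossip on Directed Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt, Grossi and van der Hoek analysed four epistemic gossip protocols, R1–R4, for $n\ge3$ agents on a directed ring. We give short proofs of their main results by comparing the sets of secrets held by neighbours. R4 is correct and terminates for push-pull and push calls, and R3 is correct and fairly terminates for push-pull and pull calls. We also recover their propositions on R1 (push) and R2 (push-pull, $n\le4$). Two of their further claims are false: R3 does not fairly terminate for push calls when $n\ge4$, and R4 does not fairly terminate for pull calls. Fair termination of R4 is restored if a caller sees the set he pulls.

## 1 Introduction

Gossiping is the task of spreading $n$ secrets, one per agent, to all agents by calls between two of them. The classical work, surveyed in [9], looks for short schedules fixed in advance. In the epistemic protocols of Attamah et al. [7] there is no schedule, and each agent decides from his own knowledge whether to call. Apt, Grossi and van der Hoek [1] gave such protocols an operational semantics and proved, or stated with proof, five propositions about directed rings. They designate no main theorem. We take it to be their Proposition 4.4, that R4 terminates and is correct, but we treat all five.

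The closest later work is by Apt and Wojtczak and concerns push-pull calls. In [5] they verify an analogue of R4 on connected graphs. They also show that the protocol in which every non-expert calls fairly terminates on rings. This is generalized in [6, Theorem 1], whose proof follows a missing secret along a path and extracts a suitably ordered subsequence of calls.

**Contribution of the paper and outline.** Our proofs rest on two observations. An agent remembers what he last told his successor, and a chain of inclusions that closes into a cycle consists of equalities. They yield the following simplifications.

- For R4 the known proof is already short. We remove its induction over $n^2$ ordered pairs. We also remove its tacit use of the persistence of knowledge, which was later established as the Monotonicity Theorem of [3].
- R1 with push calls needs no proof of its own, since its guard is equivalent to that of R4.
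- For R3 we need no subsequences of calls, no description of the histories that disable an agent, and no propagation of disabledness around the ring. This also closes a gap, as the description used in [1] is incorrect.

We do not prove Proposition 4.5 of [1], or the entry of its Table 1 on fair termination of R3 for push with $n\ge4$. We refute both, and know of no earlier record of these counterexamples.

Three ideas are borrowed. Views come from [3]. The eventual stability of the sets of secrets is noted in [1]. Deleting calls that an agent cannot notice is a standard device; compare [8] and [4, Theorem 14]. Everything we use is proved here.

Section 2 fixes the framework and Section 3 treats the protocols. The proofs of the lemmas and propositions are in the appendix.

## 2 Gossip protocols

### 2.1 Syntax

The agents are $1,\dots,n$, where $n\ge3$ and arithmetic is modulo $n$. We name each secret after its owner and write $\mathsf P$ for the set of all secrets. The formula $F_i\,j$ says that agent $i$ holds secret $j$, and $K_i\phi$ says that $i$ knows $\phi$.

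On the directed ring agent $i$ can make only one call, $\mathsf c_i$, whose callee is $i+1$. A protocol gives him a guard $\psi_i$ and the program $*[\psi_i\to\mathsf c_i]$: he may call whenever $\psi_i$ is true.

### 2.2 Semantics

Let $Q_i$ be the set of secrets held by $i$. Initially $Q_i=\{i\}$, and $i$ is an ***expert*** if $Q_i=\mathsf P$. One of three modes of communication is fixed. In the call $\mathsf c_i$:

- for ***push***, $i$ sends and $i+1$ receives;
- for ***pull***, $i+1$ sends and $i$ receives;
- for ***push-pull***, both send and both receive.

The set of each receiver becomes $Q_i\cup Q_{i+1}$, and no other set changes.

The ***view*** of $i$ of a finite sequence of ring calls lists, for each call involving him, his partner and the value of $Q_i$ just after that call. Write $\mathbf c\sim_i\mathbf d$ if his views of $\mathbf c$ and $\mathbf d$ agree. Then $K_i\phi$ holds after $\mathbf c$ if $\phi$ holds after every $\mathbf d\sim_i\mathbf c$. The sequence $\mathbf d$ need not obey the protocol.

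This is the relation of [1, Definition 2.4]. That relation is generated from the pair of empty sequences by two steps: append to one side a call not involving $i$, or append to both sides a call involving $i$ that leaves him with equal sets. Both steps preserve equality of views. Conversely, any pair with equal views reduces to the empty pair by undoing such steps. (For push and pull, [1] prints the second step only for the caller. It is needed for the callee too, to make $\sim_i$ reflexive, and its authors spell this out in [2, Definition 3].)

An agent is ***enabled*** if his guard is true, and ***disabled*** otherwise. A ***computation*** is a maximal sequence of calls, each made by an enabled agent. It is ***fair*** if it is finite or every agent who is enabled infinitely often calls infinitely often. Every finite prefix of a computation extends to a fair computation: always select an enabled agent who has gone longest without making a call.

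Two further sets will be used:

- $N_i$ is the set of secrets $j$ for which $K_iF_{i+1}\,j$ holds;
- $L_i$ consists of the secret $i+1$ and, if $\mathsf c_i$ has occurred, the secrets that $i$ held just after its latest occurrence.

**Fact 2.1.** *In every mode $N_i\subseteq Q_{i+1}$. For push-pull and push, $L_i\subseteq N_i$.*

The first inclusion holds because $\sim_i$ is reflexive. For the second, $L_i$ depends only on the view of $i$, and in these two modes $L_i\subseteq Q_{i+1}$ after every call sequence.

### 2.3 Correctness

A protocol is ***correct*** if all agents are experts at the end of every finite computation. It ***terminates*** if it has no infinite computation, and ***fairly terminates*** if it has no infinite fair one.

**Fact 2.2.** *If $Q_i\subseteq Q_{i+1}$ for all $i$, or $Q_i\supseteq Q_{i+1}$ for all $i$, then all agents are experts.*

Indeed, the sets are then all equal, and each secret lies in one of them. Fairness enters our positive results only through the following consequence.

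**Lemma 2.3.** *Let $\sqsubseteq$ be one of $\subseteq$ and $\supseteq$. Suppose that, for every $i$, we have $Q_i\sqsubseteq Q_{i+1}$ whenever $i$ is disabled and also just after each call $\mathsf c_i$. Then in every infinite fair computation all agents become experts.*

## 3 Protocols over directed rings

### Ring protocol R4

The guard of $i$ is $\bigvee_j(F_i\,j\wedge\neg K_iF_{i+1}\,j)$, that is,
$$Q_i\not\subseteq N_i.$$

**Proposition 3.1** (cf. [1, Proposition 4.4]). *R4 is correct in every mode. For push-pull and push it terminates, after at most $n(n-1)$ calls.*

Proposition 4.5 of [1] asserts that R4 fairly terminates for pull. This fails for every $n\ge3$. Consider
$$\mathbf c=\mathsf c_{n-1},\mathsf c_{n-2},\dots,\mathsf c_1.$$
Each $\mathsf c_i$ is permitted, since at that moment $i+1$ lacks secret $i$. After $\mathbf c$, agent 1 is an expert and agent 2 lacks secret 1.

Take any finite continuation $\mathbf e$, and let $\mathbf e'$ retain only its calls that involve agent 1. He records the set $\mathsf P$ after each of them, so $\mathbf c.\mathbf e\sim_1\mathbf c.\mathbf e'$. The call $\mathsf c_2$ does not occur in $\mathbf e'$, so agent 2 still lacks secret 1 after $\mathbf c.\mathbf e'$. Hence $1\notin N_1$ after $\mathbf c.\mathbf e$. Thus agent 1 is enabled forever, and every computation extending $\mathbf c$ is infinite, including the fair ones.

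The obstacle is that an expert cannot tell what he has pulled. It disappears under the observance level $\beta$ of [2].

**Proposition 3.2.** *For pull, suppose that the view of each agent $i$ also records $Q_{i+1}$ at every call $\mathsf c_i$. Then R4 fairly terminates.*

### Ring protocol R1

The guard of $i$ is $\bigvee_j(F_i\,j\wedge K_i\neg F_{i+1}\,j)$. So he calls when he is sure that he has news for his successor.

**Proposition 3.3** (cf. [1, Proposition 4.1]). *For push, R1 has the same computations as R4. Hence it terminates and is correct.*

### Ring protocol R3

The guard of $i$ is $\neg\bigwedge_jF_i\,j\ \vee\ \neg K_iF_{i+1}(i-1)$, that is,
$$Q_i\ne\mathsf P\quad\text{or}\quad i-1\notin N_i.$$
A disabled agent is an expert, so R3 is correct in every mode. It terminates in no mode: if only agent 1 calls, he never obtains secret 3.

**Proposition 3.4** (cf. [1, Proposition 4.3]). *R3 fairly terminates for push-pull and for pull. If $n=3$, it also fairly terminates for push.*

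The push-pull proof in [1] uses the claim that $i$ is disabled exactly when $\mathsf c_{i+2},\mathsf c_{i+3},\dots,\mathsf c_i$ has occurred as a subsequence. But for $n=3$ the calls $\mathsf c_2,\mathsf c_1$ disable agent 1, although $\mathsf c_3$ has not occurred.

For push with $n\ge4$, R3 does not fairly terminate, contrary to [1, Table 1]. Consider
$$\mathsf c_n,\mathsf c_1,\mathsf c_2,\dots,\mathsf c_n.$$
Each $\mathsf c_i$ is permitted, since at that moment $i+1$ lacks secret $i-1$. Afterwards $Q_1=\mathsf P$ and $L_1=Q_2=\{n,1,2\}$. By Fact 2.1 agent 1 is disabled forever. So agent 2 never obtains secret 3 and is enabled forever.

### Ring protocol R2

The guard of $i$ is $\neg K_iF_{i+1}(i-1)$, that is, $i-1\notin N_i$.

**Proposition 3.5** (cf. [1, Proposition 4.2]). *For push-pull and $n\in\{3,4\}$, R2 is correct.*

### Summary

The table in [1] also lists two protocols for complete graphs, and for completeness we recall the arguments given there. Agent $i$ may call $j$ if $\neg F_i\,j$ (LNS), or if $\neg K_iF_j\,i$ (HMS). In both, all agents are experts once all guards are false. A call falsifies its own guard forever if the caller receives (LNS) or sends (HMS), which gives termination in those modes.

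In the remaining mode, let everybody else first call agent 1, who is then disabled forever. In LNS with push nobody else ever obtains his secret, and in HMS with pull he never obtains theirs. So the others stay enabled.

| Protocol | T, push-pull | FT, push-pull | T, push | FT, push | T, pull | FT, pull |
|---|---|---|---|---|---|---|
| LNS | yes | yes | no | no | yes | yes |
| HMS | yes | yes | yes | yes | no | no |
| R3 | no | yes | no | **iff $n=3$** | no | yes |
| R4 | yes | yes | yes | yes | no | **no** |

*Table 1: Termination (T) and fair termination (FT) in the semantics of [1]. The corrected entries are in bold.*

## 4 Conclusions

The positive results on R1, R3 and R4 share one explanation: each agent keeps calling until an inclusion holds between his set and his successor's, and the ring turns these inclusions into equalities. The two counterexamples show where this breaks down. In R3 with push and $n\ge4$, an agent may stop before the inclusion holds. In R4 with pull, he may never find out that it holds.

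## Appendix

**Proof (of Proposition 3.1).**

$\boxed{\text{Termination}}$ An enabled agent $i$ holds a secret outside $N_i$, hence outside $L_i$ by Fact 2.1. His call adds it to $L_i$. Since $L_i$ starts with one element and never shrinks, he calls at most $n-1$ times.

$\boxed{\text{Correctness}}$ When all agents are disabled, $Q_i\subseteq N_i\subseteq Q_{i+1}$ for all $i$. Apply Fact 2.2. $\square$

**Proof (of Proposition 3.3).** For push, agent $i+1$ receives only from $i$, so $Q_{i+1}=L_i$. This set depends only on the view of $i$. Hence $K_i\neg F_{i+1}\,j$ and $\neg K_iF_{i+1}\,j$ both say that $j\notin L_i$, and the two guards are equivalent. $\square$

**Proof (of Lemma 2.3).** The sets $Q_i$ only grow, so from some point on they are all constant. By fairness, after that point each agent $i$ is at some moment disabled or makes a call. Either way the constant sets satisfy $Q_i\sqsubseteq Q_{i+1}$. Apply Fact 2.2. $\square$

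**Proof (of Proposition 3.4).** Suppose there is an infinite fair computation.

$\boxed{\text{All agents become experts}}$ For push-pull and pull, Lemma 2.3 applies with $\supseteq$, because a disabled agent is an expert and a caller receives.

For push with $n=3$ it applies with $\subseteq$. This inclusion holds after a push. If $i$ is disabled, then $i+1$ holds secret $i-1$, which he received from $i$ together with secret $i$, so $Q_{i+1}=\mathsf P$.

$\boxed{\text{Experts stop}}$ For push-pull and push, one call by an expert $i$ makes $L_i=\mathsf P$, which disables him forever by Fact 2.1.

For pull, an expert $i$ is already disabled. In every sequence with the same view he holds secret $i-1$, which he can only have received from $i+1$. So $i-1\in N_i$.

Hence the computation is finite, a contradiction. $\square$

The two remaining propositions need one more observation.

**Lemma A.1.** *If $j\notin Q_i$ after $\mathbf c$, then $\mathbf c\sim_i\mathbf d$ for some $\mathbf d$ in which agent $j$ never sends. This holds in every mode, and also for the views of Proposition 3.2.*

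**Proof.** Obtain $\mathbf d$ by deleting from $\mathbf c$ the calls in which $j$ sends, and run the two sequences side by side. By induction, any set that lacks secret $j$ in the run of $\mathbf c$ has the same value in the run of $\mathbf d$. Indeed, if a call leaves a receiver without secret $j$, then both participants lacked it, so the call is retained and acts on the same two sets.

Agent $i$ lacks secret $j$ throughout. So he takes part in no deleted call, and every set he records lacks $j$. His two views therefore agree. $\square$

**Proof (of Proposition 3.5).** When all agents are disabled, $K_iF_{i+1}(i-1)$ holds for every $i$. For push-pull, an agent who never sends takes part in no call. So $F_{i+1}(i-1)$ is false after any sequence in which one of the agents $i-1$, $i+1$ never sends. By Lemma A.1, $Q_i$ thus contains $i-1$ and $i+1$. It also contains $i$, and $i-2\in N_{i-1}\subseteq Q_i$. For $n\le4$ these are all the secrets. $\square$

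**Proof (of Proposition 3.2).** For pull, secrets pass only from an agent to his predecessor. A disabled agent $i$ knows $F_{i+1}\,i$, which is false unless agent $i-1$ has sent. So $i-1\in Q_i$ by Lemma A.1. This secret reached $i$ through all the other agents in turn, bringing their secrets along, so $i$ is an expert.

Hence Lemma 2.3 applies with $\supseteq$, and in an infinite fair computation all agents become experts. Any later call $\mathsf c_i$ records $Q_{i+1}=\mathsf P$ in the view of $i$, after which $N_i=\mathsf P$ forever. So each agent calls at most once more, a contradiction. $\square$
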